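# Limits of Generalization in Federated Learning: the Exact Effect of Server Momentum and Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL) with non-convex losses, longer training lowers the optimization error but degrades model stability, so the best test risk can occur at an intermediate round. Zeng et al. (2024) bound this *minimum excess risk* from above, and conclude that server momentum and additional local steps both lower it. We determine how much they can. We consider smooth non-convex losses whose population risk is a strongly convex quadratic, with clients that run whole local epochs. Up to logarithms, the best worst-case rate with $n$ samples is $n^{-2\alpha}$ whenever this is slower than $1/n$. We give $\alpha$ in closed form for every number of local steps, with and without momentum. For an ill-conditioned risk and one local step, momentum replaces $\alpha$ by its square root. Polyak's constant tuning is optimal: a single problem defeats all nonnegative learning-rate and momentum schedules, even those chosen after seeing the data. Without momentum, local steps at most double $\alpha$. With momentum, every additional local step strictly lowers it.

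## Introduction

Federated algorithms alternate between local training on clients and aggregation on a server (McMahan et al. 2017). Their main hyperparameters are the number of local steps, the global learning rate and the server momentum. These control how fast the model fits the data, and also how sensitive it becomes to individual samples (Hardt et al. 2016; Lei and Ying 2020).

The Libra framework of Zeng et al. (2024) studies the two effects together. It adds a growing stability bound to a shrinking optimization bound and minimizes the sum. The resulting bounds suggest that momentum and local steps gain more in optimization than they lose in stability. However, comparing upper bounds cannot show that one algorithm generalizes better than another. That requires a lower bound which survives all tuning and early stopping. Since hyperparameters change the exponent of $n$, the lower bound must identify this exponent exactly.

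**Contributions.** We prove such a lower bound, together with a matching upper bound. Let the population Hessian have its spectrum in $[\mu,L]$, and let each sample loss differ from the population risk by a $\delta$-smooth function, with $\delta>\mu$. For one local step, the exponents without and with momentum are

$$
\alpha_{\rm sgd}=\frac{\log\left(1+\frac{2\mu}{L-\mu}\right)}{\log\left(1+\frac{2\delta}{L-\mu}\right)},\qquad
\alpha_{\rm mom}=\frac{\operatorname{arccosh}\left(1+\frac{2\mu}{L-\mu}\right)}{\operatorname{arccosh}\left(1+\frac{2\delta}{L-\mu}\right)}.
$$

As $L\to\infty$, they tend to $\mu/\delta$ and $\sqrt{\mu/\delta}$. Theorem 1 attains these exponents and their analogues for $K$ local steps. Theorem 2, the main result, shows that they cannot be improved. Theorem 3 describes their dependence on $K$. Appendix A reviews related work and states the limitations.

## Problem Formulation

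There are $N$ clients with $m$ samples each, and $n=Nm$. The dataset $\mathcal D=(z_1,\dots,z_n)$ is drawn i.i.d. from one distribution, so our lower bound needs no heterogeneity. The loss $\ell(x;z)$ is nonnegative, $x$ ranges over a Euclidean space of arbitrary dimension, and $F(x)=\mathbb E_z\ell(x;z)$. A function is *$\delta$-smooth* if its gradient is $\delta$-Lipschitz. Fix $0<\mu<L$, $\delta>\mu$ and $\sigma,H>0$.

**Assumption 1.** $F$ is quadratic, with Hessian $\mu I\preceq A\preceq LI$ and minimizer $\|x^*\|\le1$.

**Assumption 2.** For every $z$, the function $h_z=\ell(\cdot;z)-F$ is $\delta$-smooth, and $\|\nabla h_z(0)\|\le\sigma$.

> **Algorithm 1: Federated optimization with server SGD (i) or momentum (ii)**
>
> Set $x^{-1}=x^0=0$. In round $t=0,1,\dots$:
>
> 1. Client $i$ sets $x_i^{t,0}=x^t$ and runs $x_i^{t,k+1}=x_i^{t,k}-\eta_l\,g_i^{t,k}$ for $0\le k<K$. Here $g_i^{t,k}$ is the mean gradient of a batch of $b$ local samples.
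> 2. The server forms $d^t=x^t-\frac1N\sum_i x_i^{t,K}$.
> 3. The server sets $x^{t+1}=x^t-\eta_g^t\,d^t+\beta_t(x^t-x^{t-1})$.
>
> **Option (i):** $\beta_t=0$, and $\eta_g^t\ge0$ is either constant or bounded by $1$.
>
> **Option (ii):** $\eta_g^t$ and $\beta_t$ are arbitrary nonnegative sequences.

Option (i) contains FedAvg with any learning rate decay. Option (ii) contains the momentum method of Zeng et al., started with an empty buffer. Their parameters $(\eta^t,\beta,\nu)$ correspond to $\eta_g^t=\nu\eta^t$ and $\beta_t=\beta\eta^t/\eta^{t-1}$.

**Assumption 3.** In every round, each local sample occurs in exactly $Kb/m$ batches. Moreover, $0<\eta_l\le1/L$ and $\eta_lKL\le H$.

Thus a round consists of whole local epochs. Full batches $b=m$ are allowed. The last condition accommodates the scaling $\eta_l=\Theta(1/(KL))$ of Zeng et al.

**Excess risk.** We write $\mathcal E(x)=F(x)-F(x^*)$ and $\mathcal E_{\min}=\inf_t\mathbb E\,\mathcal E(x^t)$. Zeng et al. subtract the minimum empirical risk instead of $F(x^*)$. This can only increase the expectation, so our lower bound on $\mathcal E_{\min}$ also applies to their definition.

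Throughout, $c$ and $C$ denote positive constants that depend only on $\mu,L,\delta,\sigma,H$, and $n$ exceeds such a constant. In particular, $K$ may grow with $n$.

## The Exact Balance between Model Stability and Optimization

We first define the exponents, then show that they are attained, and finally show that no tuning improves them.

### Establishing the Exponents

On a quadratic, $K$ local steps replace each curvature $\lambda$ by

$$
\phi(\lambda)=\frac{1-(1-\eta_l\lambda)^K}{\eta_lK}
$$

(Charles and Konečný 2021). Put $\mu'=\phi(\mu)$, $L'=\phi(L)$ and

$$
\zeta(s)=1+\frac{2\,(\phi(\mu)-\phi(\mu-s))}{L'-\mu'}.
$$

**Definition 1 (Trade-off exponent).** For option (i), let $g_0=\log\zeta(\mu)$ and $g_1=\log\zeta(\delta)$. For option (ii), let $g_0=\operatorname{arccosh}\zeta(\mu)$ and $g_1=\operatorname{arccosh}\zeta(\delta)$. In both cases,

$$\alpha=g_0/g_1\in(0,1).$$

We write $\alpha_{\rm sgd}(K)$ and $\alpha_{\rm mom}(K)$ to distinguish the two options.

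### Model Stability and Convergence Analysis

Let $\gamma_t=\eta_g^t\eta_lK$ be the effective server step, and let $\rho=e^{-g_0}$. The classical optimal constant tunings for the interval $[\mu',L']$ (Polyak 1964) are

$$
\text{(i)}\ \ \gamma=\frac{2\rho}{L'-\mu'},\ \ \beta=0;\qquad\qquad
\text{(ii)}\ \ \gamma=\frac{4\rho}{L'-\mu'},\ \ \beta=\rho^2. \tag{1}
$$

Let $\tilde x^t$ be the iterate obtained when one sample is replaced by an independent copy.

**Theorem 1 (Upper bound).** *Suppose that Assumptions 1–3 hold, the batch order is independent of the data, and either $K=1$ or $N\le m$. Use the tuning (1), and let $T=\lceil(\log n)/g_1\rceil$. Then, for $t\le T$,*

$$
\mathbb E\|x^t-\tilde x^t\|^2\le \frac{C(t+1)^2e^{2(g_1-g_0)t}}{n^2},\qquad
\mathbb E\,\mathcal E(x^T)\le C\left(n^{-2\alpha}\log^2n+\frac1n\right).
$$

**Sketch of proof.** The initial error contracts like $e^{-g_0t}$, while the influence of one sample grows like $e^{(g_1-g_0)t}/n$. A second-moment inequality bounds the noise in the aggregated update by this influence plus $n^{-1/2}$. The two curves meet at round $T$. See Appendix B.

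### The Limit of Excess Risk Minimization

**Theorem 2 (Lower bound).** *There is a problem of dimension $O(n^2)$ satisfying Assumptions 1 and 2 for which the following holds with probability at least $1/2$ over the dataset. For both options, all choices of $N,K,\eta_l$ and batches satisfying Assumption 3, all server schedules allowed by the option, and all rounds $t$,*

$$
\mathcal E(x^t)\ \ge\ \frac{c\,n^{-2\alpha}}{\log^9n}.
$$

**Sketch of proof.** The model has three blocks. The first is an ordinary quadratic, and its error is described by a polynomial $p_t$ on $[\mu',L']$. The second records which samples were drawn. This record pushes the third block, by about $1/n$, in a direction along which every training loss has curvature close to $\mu-\delta<0$. The push is then amplified by the value of $p_t$ at a negative argument. For nonnegative schedules $p_t$ has only real roots, and an extremal inequality shows that it cannot be small in both places. See Appendix C.

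**Corollary 1 (Exact rate).** *If $\alpha\le1/2$, and $K=1$ or $N\le m$, then for either option*

$$
\inf_{\text{server schedules}}\ \sup_{\text{problems}}\ \mathcal E_{\min}=\widetilde\Theta\left(n^{-2\alpha}\right).
$$

When $\alpha>1/2$, Theorem 1 already gives the parametric rate $O(1/n)$.

**Remark (Adaptive tuning).** Theorem 2 holds for all schedules on the same event. It therefore covers adaptive nonnegative step sizes, momentum restarts and every early stopping rule, even when they use the population risk.

**Remark (Connections with Libra).** At each visited point of the hard problem, any two training gradients differ by at most $\sqrt2\sigma$. The local and global variances are thus bounded along the trajectory, and the initial suboptimality is bounded too. Zeng et al. additionally assume gradient domination of the *empirical* risk, which our problem has only for the *population* risk. Their bound tends to zero with the number of rounds. Theorem 2 shows that no such bound extends to the population assumption.

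**Theorem 3 (Effect of the hyperparameters).** *Fix $\eta_l\in(0,1/L]$. For every $K\ge1$:*

1. *$\alpha_{\rm mom}(K)>\alpha_{\rm sgd}(K)$.*
2. *$\alpha_{\rm mom}(K+1)<\alpha_{\rm mom}(K)$.*
3. *$\alpha_{\rm sgd}(K)\le2\,\alpha_{\rm sgd}(1)$, and no smaller universal constant can replace $2$.*

The proof is in Appendix D. In the range of Corollary 1, these results have three consequences.

**Momentum improves the rate polynomially.** Zeng et al. argue that some positive momentum always improves their bound. Part 1 shows that it improves the actual worst-case risk by a power of $n$. Theorem 2 shows that no momentum schedule gains a larger power than the constant tuning (1).

**The benefits of momentum and local steps do not combine.** Local steps can help server SGD, by at most a factor of two in the exponent. Once momentum is tuned, each added local step costs more in stability than it gains in optimization. The best exponent of Algorithm 1 is attained at $K=1$.

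**Learning rate decay does not improve the exponent.** Decaying schedules are covered by Theorem 2. On the hard problem, the schedule $\eta_g^t=(t+1)^{-1/2}$, $\beta_t=0$, with $\eta_l=\Theta(1/(KL))$, has excess risk bounded below by a constant from round $O(\log^2n)$ onward.

## Discussions

**Model stability identifies the right exponent.** The proof of Theorem 1 follows the Libra strategy of balancing stability against convergence under one tuning. By Theorem 2, this strategy loses only logarithmic factors here, provided that both exponential rates are computed exactly.

**Why local steps behave differently from momentum.** Local steps shrink the condition number $L'/\mu'$, which saves communication. They also compound negative curvature $K$ times within a round. The exponent $\alpha$ depends on the ratio of these effects, so a faster method need not generalize better.

## Numerical Evaluation

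The table evaluates the rate exponent $2\alpha$ from Definition 1 for $L=\delta=100\mu$ and $\eta_l=1/L$. These are values of the formulas; no training experiments were run.

| Local steps | Server SGD | Server momentum |
|---|---|---|
| $K=1$ | 0.036 | 0.227 |
| $K=5$ | 0.047 | 0.185 |
| $K=20$ | 0.050 | 0.119 |

## Conclusion

We found the exact exponent of the minimum excess risk of federated optimization on smooth non-convex losses with a quadratic population risk. Server momentum improves this exponent, and Polyak's tuning attains the limit. Local steps give a bounded gain without momentum and a strict loss with it.

## References

- Amir, Carmon, Koren, Livni (2021). Never go full batch (in stochastic convex optimization). arXiv:2107.00469.
- Attia, Koren (2021). Algorithmic instabilities of accelerated gradient descent. NeurIPS.
- Azagra, Le Gruyer, Mudarra (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal.
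- Charles, Konečný (2021). Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS.
- Chen, Jin, Yu (2018). Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619.
- Feldman (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS.
- Feldman, Vondrák (2018). Generalization bounds for uniformly stable algorithms. NeurIPS.
- Hardt, Recht, Singer (2016). Train faster, generalize better: stability of stochastic gradient descent. ICML.
- Lei (2023). Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. arXiv:2206.07082.
- Lei, Wang, Yuan (2026). Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517.
- Lei, Ying (2020). Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML.
- McMahan, Moore, Ramage, Hampson, Agüera y Arcas (2017). Communication-efficient learning of deep networks from decentralized data. AISTATS.
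- Polyak (1964). Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys.
- Schliserman, Sherman, Koren (2024). The dimension strikes back with gradients. arXiv:2401.12058.
- Sekhari, Sridharan, Kale (2021). SGD: the role of implicit regularization, batch-size and multiple-epochs. arXiv:2107.05074.
- Sun, Niu, Wei (2024). Understanding generalization of federated learning via stability: heterogeneity matters. AISTATS.
- Vansover-Hager, Koren, Livni (2025). Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.
- Zeng, Wu, Liu, Pan, Tang, Xu (2024). Understanding generalization of federated learning: the trade-off between model stability and optimization. arXiv:2411.16303.
- P. Zhang, Teng, J. Zhang (2023). Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv:2303.10758.
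- Y. Zhang, W. Zhang, Bald, Pingali, Chen, Goswami (2021). Stability of SGD: tightness analysis and improved bounds. arXiv:2102.05274.

# Appendices

Appendix A covers related works and limitations. Appendices B, C and D prove Theorems 1, 2 and 3, respectively.

## A. Related Works & Limitations

### Related Works

**Algorithmic stability.** Sun et al. (2024) and Zeng et al. (2024) give stability upper bounds for federated algorithms. Chen et al. (2018) establish a trade-off between stability and convergence for convex losses. The stability of momentum is studied by Attia and Koren (2021) and Lei et al. (2026). For smooth non-convex losses, Y. Zhang et al. (2021) exhibit exponential divergence of SGD on a specially chosen pair of datasets. Such instability does not by itself bound the excess risk from below on random data, or after optimal stopping.

**Lower bounds on excess risk.** Amir et al. (2021) and Vansover-Hager et al. (2025) treat full-batch and multi-pass methods on non-smooth convex losses. P. Zhang et al. (2023) treat smooth convex losses. Sekhari et al. (2021) study problems in which only the population risk is required to be convex. We are not aware of a published result that determines how the exponent depends on momentum or local steps.

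**Techniques.** Nearly orthogonal bad directions come from Feldman (2016). Making the iterate record the training set, and decoding it later, is an idea of Schliserman et al. (2024). Our construction must do this smoothly, at all scales, and with almost no loss in the constant $\delta$. Lemma 1 adapts the leave-one-out argument of Feldman and Vondrák (2018) and Lei (2023). Lemma 2 refines the classical proof of the Bernstein–Walsh inequality. Lemma 3 is Ilmanen's insertion lemma, proved with the convex envelope as in Azagra et al. (2018).

### Limitations

The lower bound applies to every class containing our quadratic population risks, but the matching upper bound uses the quadratic structure. The hard loss is high-dimensional and does not have a Lipschitz Hessian. Reuse of data is essential, since one-pass SGD attains $O(1/n)$ on this class. We do not cover unbounded $\eta_lK$, negative step sizes, or server rules outside Algorithm 1, such as Nesterov momentum and Adam.

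## B. Generalization by Model Stability

We first check that the constants are uniform in $K$. For $0\le\lambda\le(\mu+L)/2$, Bernoulli's inequality gives $1-\eta_l\lambda\ge(1-\lambda/L)^{\eta_lL}$. Hence, for any $\lambda_1,\dots,\lambda_k$ in this range with $k\le K$,

$$
c_1\le\prod_{j\le k}(1-\eta_l\lambda_j)\le1,\qquad c_1=\Big(\frac{L-\mu}{2L}\Big)^H. \tag{2}
$$

Since $\phi'(\lambda)=(1-\eta_l\lambda)^{K-1}$, we have $c_1\le\phi'\le C$ on $[\mu-\delta,(\mu+L)/2]$, and $0\le\phi'\le1$ on $[0,L]$. It follows that $L'\le L$, and that $\mu'$, $L'-\mu'$, $g_0$ and $g_1-g_0$ all lie in $[c,C]$.

Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Let $\mathcal D^{(l)}$ be $\mathcal D$ with $z_l$ replaced by an independent copy $z_l'$.

**Lemma 1.** *Let $\Phi_j(\mathcal D;z)$, $j\le n$, be vectors with $\mathbb E_z\Phi_j(\mathcal D;z)=0$ for every $\mathcal D$. Suppose that, for all $j$ and $l$,*

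$$
\mathbb E\sup_z\|\Phi_j(\mathcal D;z)\|^2\le B^2,\qquad
\mathbb E\sup_z\|\Phi_j(\mathcal D;z)-\Phi_j(\mathcal D^{(l)};z)\|^2\le s^2.
$$

*Then $\|\frac1n\sum_j\Phi_j(\mathcal D;z_j)\|_{L^2}\le2s+B/\sqrt n$.*

*Proof.* Let $Y_j=\mathbb E_{z_j'}\Phi_j(\mathcal D^{(j)};z_j)$, and let $\mathbb E_l$ integrate out $z_l$. Then $\mathbb E_jY_j=0$. Jensen's inequality gives

$$
\|Y_j\|_{L^2}\le B,\qquad \|Y_j-\Phi_j(\mathcal D;z_j)\|_{L^2}\le s,\qquad \|Y_j-\mathbb E_lY_j\|_{L^2}\le s\quad(l\ne j).
$$

For $l\ne j$ we therefore have $\mathbb E\langle Y_j,Y_l\rangle=\mathbb E\langle Y_j-\mathbb E_lY_j,\,Y_l-\mathbb E_jY_l\rangle\le s^2$. Thus $\mathbb E\|\frac1n\sum_jY_j\|^2\le s^2+B^2/n$, and the triangle inequality completes the proof. ∎

**Proof of Theorem 1.** Condition on the batch order. Unrolling the local steps gives

$$
\frac{d^t}{\eta_lK}=\phi(A)(x^t-x^*)+e^t,\qquad e^t=\frac1n\sum_j\Phi_j^t(\mathcal D;z_j).
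$$

Here $\Phi_j^t(\mathcal D;z)$ is the average of $(I-\eta_lA)^{K-1-k}\nabla h_z(x_i^{t,k})$ over the $Kb/m$ steps $k$ that use sample $j$, and $i$ is the owner of that sample. It has mean zero in $z$.

*Local stability.* Put $y=1-\eta_l\mu$ and $y_\delta=y+\eta_l\delta$, so that $\|I-\eta_lA\|\le y$. Since $\|\nabla\ell(x;z)\|\le C(1+\|x\|)$, all local iterates of round $t$ have norm at most $C(1+\|x^t\|)$.

Now replace sample $l$. Each local step multiplies the distance between the two runs by at most $y_\delta$. A step that uses sample $l$ adds at most $C\eta_l(1+\|x^t\|)/b$. Hence

$$
\|x_i^{t,k}-\tilde x_i^{t,k}\|\le y_\delta^k\|x^t-\tilde x^t\|+\mathbf 1\{i\text{ owns }l,\ k\ge1\}\,\frac{C(1+\|x^t\|)}m. \tag{3}
$$

Set

$$
\delta'=\frac\delta K\sum_{k<K}y^{K-1-k}y_\delta^k=\frac{y_\delta^K-y^K}{\eta_lK}=\phi(\mu)-\phi(\mu-\delta).
$$

Averaging (3) over clients and steps, and adding the direct effect of sample $l$, gives

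$$
\|e^t-\tilde e^t\|\le\delta'\|x^t-\tilde x^t\|+C(1+\|x^t\|)/n. \tag{4}
$$

*Global stability.* The server recursion has the solution

$$
x^t-x^*=-(W_t-\beta W_{t-1})x^*-\gamma\sum_{r<t}W_{t-1-r}\,e^r, \tag{5}
$$

where $W_{-1}=0$, $W_0=I$ and $W_{j+1}=((1+\beta)I-\gamma\phi(A))W_j-\beta W_{j-1}$.

For option (i), $\|W_j\|\le k_j:=\rho^j$. For option (ii), $W_j=\rho^jU_j(Z)$, where $U_j$ is the Chebyshev polynomial of the second kind and $Z=((L'+\mu')I-2\phi(A))/(L'-\mu')$. As $\|Z\|\le1$, we get $\|W_j\|\le k_j:=(j+1)\rho^j$.

Put $\Gamma=\rho e^{g_1}>1$. The sum $\sum_jk_j\Gamma^{-j-1}$ equals $1/(\rho(\zeta(\delta)-1))$ for option (i), and $1/(2\rho(\zeta(\delta)-1))$ for option (ii). In both cases (1) gives

$$
\gamma\delta'\sum_{j\ge0}k_j\Gamma^{-j-1}=1. \tag{6}
$$

Let $B=1+\max_{t\le T}\|x^t-x^*\|_{L^2}$, which is finite, and let $s_t=\max_l\|x^t-\tilde x^t\|_{L^2}$. Since $\gamma\sum_jk_j\le C$, equations (4) and (5) give

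$$
s_t\le\gamma\delta'\sum_{r<t}k_{t-1-r}\,s_r+CB/n.
$$

Induction using (6) yields $s_t\le CB(t+1)\Gamma^t/n$.

*Joint bound.* Apply Lemma 1 using (3). The term $1/m$ is absent when $K=1$, and is at most $n^{-1/2}$ when $N\le m$. So $\|e^t\|_{L^2}\le C(s_t+B/\sqrt n)$. By (5), for $t\le T$,

$$
\|x^t-x^*\|_{L^2}\le2(t+1)\rho^t+CB\left(\frac{(T+1)\Gamma^T}n+\frac1{\sqrt n}\right).
$$

Our choice of $T$ gives $\rho^T\le n^{-\alpha}$ and $\Gamma^T/n\le Cn^{-\alpha}$. The coefficient of $B$ is therefore at most $1/2$ for large $n$. Maximizing over $t\le T$ shows that $B\le C$. Both claims follow, since $\mathcal E(x)\le\frac L2\|x-x^*\|^2$. ∎

## C. Lower Bound on the Minimum Excess Risk

### Auxiliary Lemmas

Fix a nonnegative schedule. For a scalar sequence $f$, the solution of

$$y_{t+1}=y_t+\beta_t(y_t-y_{t-1})+\gamma_tf_t,\qquad y_{-1}=y_0=0,$$

is

$$
y_t=(\mathcal Gf)_t:=\sum_{s<t}\gamma_s\,(1+\beta_{s+1}+\dots+\beta_{s+1}\cdots\beta_{t-1})\,f_s.
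$$

The coefficients are nonnegative and nondecreasing in $t$. Each coordinate of the global model has this form. Its *force* $f_t$ is its mean local displacement in round $t$, divided by $\eta_lK$.

Define $p_{-1}=p_0=1$ and $p_{t+1}(\lambda)=(1+\beta_t-\gamma_t\lambda)p_t(\lambda)-\beta_tp_{t-1}(\lambda)$. Equivalently,

$$
p_t(\lambda)=\sum_{k\ge0}(-\lambda)^k(\mathcal G^k1)_t. \tag{7}
$$

For positive schedules these are orthogonal polynomials by Favard's theorem, so their roots are real. By Hurwitz's theorem, the same holds for nonnegative schedules. By (7), the roots are positive. Write $\|p\|=\max_{[\mu',L']}|p|$.

**Lemma 2 (Convergence forces amplification).** *Let $\Lambda>0$. Define $g_0$, $g_1$ and $\bar\alpha=g_0/g_1$ as in Definition 1, with $-\Lambda$ in place of $\phi(\mu-\delta)$. For every schedule allowed by the option,*

$$
\|p_t\|^{1-\bar\alpha}\,p_t(-\Lambda)^{\bar\alpha}\ge1.
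$$

*Proof.* **Option (i).** Here $p_t(\lambda)=\prod_{s<t}(1-\gamma_s\lambda)$. The function

$$\gamma\mapsto(1-\bar\alpha)\log(1-\gamma\mu')+\bar\alpha\log(1+\gamma\Lambda)$$

is concave and vanishes at $0$ and at $\gamma^\star=2/(L'+\mu')$. It is therefore nonnegative between them. This proves the claim when all $\gamma_s\le\gamma^\star$. That includes the case $\eta_g^s\le1$, because $\eta_lKL'\le1$.

For a constant $\gamma>\gamma^\star$, both $|1-\gamma L'|$ and $1+\gamma\Lambda$ exceed their values at $\gamma^\star$. The claim follows because $|1-\gamma^\star L'|=1-\gamma^\star\mu'$.

**Option (ii).** Write $p_t$ as a polynomial $P$ of degree $d$ in the variable $(L'+\mu'-2\lambda)/(L'-\mu')$. Then $\|p_t\|=\max_{[-1,1]}|P|$, $P(\cosh g_0)=1$ and $P(\cosh g_1)=p_t(-\Lambda)$. All roots of $P$ are real and smaller than $\cosh g_0$.

The polynomial $\Pi(y)=y^dP((y+1/y)/2)$ has modulus at most $\|p_t\|$ on the unit circle. Its zeros $s$ in the open unit disc lie in $(-1,0)\cup(e^{-g_0},1)$. Divide $\Pi$ by the factors $(y-s)/(1-sy)$, with multiplicity, to obtain $\Pi_0$. By the maximum principle, $U=\log\|p_t\|-\log|\Pi_0|$ is a nonnegative harmonic function in the disc. For $g\ge g_0$,

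$$
\log\frac{|P(\cosh g)|}{\|p_t\|}=dg-U(e^{-g})-\sum_s\log\left|\frac{1-se^{-g}}{e^{-g}-s}\right|.
$$

Each subtracted term $V(g)$ satisfies $V(g_0)\ge\bar\alpha V(g_1)$:

- For $U$, Harnack's inequality gives $U(e^{-g_0})\ge\frac{\tanh(g_0/2)}{\tanh(g_1/2)}U(e^{-g_1})$. The fraction is at least $g_0/g_1$, by concavity of $\tanh$.
- For $s>e^{-g_0}$, the term is nonnegative and decreasing on $g\ge g_0$.
- For $s<0$, the term vanishes at $g=0$. It is concave on $g\ge0$, since its derivative is $(1-s^2)/(1+s^2+2|s|\cosh g)$.

Therefore $\log(1/\|p_t\|)\le\bar\alpha\log(p_t(-\Lambda)/\|p_t\|)$, which is the claim. ∎

**Lemma 3 (Smooth insertion).** *Let $\underline Q$ be a finite maximum, and $\overline Q$ a finite minimum, of $M$-smooth functions. If $\underline Q\le\overline Q$, then some $M$-smooth $Q$ satisfies $\underline Q\le Q\le\overline Q$.*

*Proof.* Let $G$ be the convex envelope of $\overline G=\overline Q+\frac M2\|\cdot\|^2$. It lies above the convex function $\underline Q+\frac M2\|\cdot\|^2$. We have $\overline G(w+h)+\overline G(w-h)-2\overline G(w)\le2M\|h\|^2$. Translating all points of a convex combination by $\pm h$ shows that $G$ satisfies the same inequality.

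Put $Q=G-\frac M2\|\cdot\|^2$. Then $Q+\frac M2\|\cdot\|^2$ is convex and $Q-\frac M2\|\cdot\|^2$ is concave, which is equivalent to $M$-smoothness. ∎

### Step 1: The Hard Problem

Let $\varepsilon=1/\log n$, and let $z$ be uniform on $\mathcal Z=\{\pm1,\dots,\pm n^2\}$. Call $S\subset\mathcal Z$ *good* if it consists of $n$ elements with distinct absolute values. The samples form a good set with probability at least $1-\binom n2/n^2\ge1/2$. Put $\chi_S(z)=\mathbf 1\{z\in S\}-\mathbf 1\{-z\in S\}$.

There are at most $(2n^2)^n$ good sets. By Hoeffding's inequality for random sign vectors and a union bound, we can assign them unit vectors $e_S\in\mathbb R^D$ with $D=O(n\log^3n)$ and $|\langle e_S,e_{S'}\rangle|\le\varepsilon$ for $S\ne S'$.

**The amplifier.** Let $\delta_1=(1-4\varepsilon)\delta$, which exceeds $\mu$ for large $n$, and let $M=(1-2\varepsilon)\delta$. For $\omega\ge0$ put $\operatorname{tent}(\omega)=\max\{0,\min\{\omega,2-\omega\}\}$. Let $q$ be the even function with $q(0)=0$ and

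$$
q'(\omega)=\mu\omega+(\delta_1-\mu)\operatorname{tent}(\omega)\qquad(\omega\ge0).
$$

It is $\delta_1$-smooth, and $0\le q(\omega)\le\min\{\frac{\delta_1}2\omega^2,\ \frac\mu2\omega^2+\delta\}$. For a fixed $z>0$, consider the $M$-smooth functions

$$
Q_S^\pm(w)=\chi_S(z)\,q(\langle e_S,w\rangle)\pm\tfrac M2\left(\|w\|^2-\langle e_S,w\rangle^2\right),\qquad
Q_0^\pm(w)=\pm\left(\tfrac\mu2\|w\|^2+\delta\right).
$$

Every $Q^-$ lies below every $Q^+$. Only the case $S\ne S'$ needs a computation. There $\langle e_S,w\rangle^2+\langle e_{S'},w\rangle^2\le(1+\varepsilon)\|w\|^2$, so

$$
Q_{S'}^+(w)-Q_S^-(w)\ge\tfrac12\left[M(1-\varepsilon)-\delta_1(1+\varepsilon)\right]\|w\|^2\ge0.
$$

Lemma 3 gives an $M$-smooth function $Q_z$ between the two families. Set $Q_{-z}=-Q_z$. The functions $Q_S^\pm$ agree to first order on the line $\mathbb Re_S$. Hence, for all $z$ and $S$,

$$
|Q_z(w)|\le\tfrac\mu2\|w\|^2+\delta,\qquad \nabla Q_z(\omega e_S)=\chi_S(z)\,q'(\omega)\,e_S. \tag{8}
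$$

**The decoder.** Let $O_S$ be the convex set of $u\in\mathbb R^{\mathcal Z}$ with $u_y\ge2$ for $y\in S$ and $u_y=0$ otherwise. Fix a $C^\infty$ function $\vartheta$ with values in $[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. For $j\in\mathbb Z$, define

$$
\pi_{S,j}(u)=\vartheta\left(\operatorname{dist}^2(2^{-j}u,O_S)\right),\qquad \kappa_{S,j}=\pi_{S,j}\,(1-\pi_{S,j+1}),
$$

$$
R_z(u,w)=\sum_S\chi_S(z)\sum_{j\in\mathbb Z}4^j\,\kappa_{S,j}(u)\arctan\left(2^{-j}\langle e_S,w\rangle\right).
$$

**Lemma 4.** *The function $R_z$ is $C$-smooth, $|R_z|\le C\|u\|^2$, and $\nabla R_z(0)=0$. Suppose that $z\in S$, that $u$ is supported on $S$, and that $w=\omega e_S$ with $\omega\ge0$. Put $a=\max\{0,\min_{y\in S}u_y\}$. Then:*

1. *$\nabla_uR_z$ is supported on $S$ and has norm at most $Ca$.*
2. *$\nabla_wR_z=r\,e_S$, where $r\ge\max\{0,\,a/4-\omega\}$.*

*Neither gradient depends on the choice of $z\in S$.*

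*Proof.* If $\pi_{S,j}(u)>0$, then $u_y>2^j$ on $S$, and the part of $u$ outside $S$ has norm below $2^j$. So $S$ is the set of the $n$ largest coordinates of $u$. If also $\pi_{S,j'}(u)>0$ for some $j'\ge j+2$, then $\pi_{S,j+1}(u)=1$, and hence $\kappa_{S,j}(u)=0$. Thus at most two pairs $(S,j)$ are *active* at $u$, meaning that $\kappa_{S,j}(u)>0$. An inactive term vanishes together with its gradient, because $\kappa_{S,j}\ge0$.

The gradient of $\pi_{S,0}$ is the composition of the 1-Lipschitz map $u\mapsto u-\operatorname{proj}_{O_S}u$ with the bounded Lipschitz map $y\mapsto2\vartheta'(\|y\|^2)y$. So the terms with $j=0$ have bounded, Lipschitz gradients, with absolute constants. Rescaling preserves the smoothness constant and multiplies the gradient bound by $2^j$.

Comparing two points involves at most four terms. Summing their Taylor inequalities shows that $R_z$ can be differentiated termwise and is $C$-smooth. Active terms have $2^j\le\|u\|$, which gives $|R_z|\le C\|u\|^2$ and $\nabla R_z(0)=0$.

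If $u$ is supported on $S$, only this $S$ can be active, and only with $2^j<a$. This proves part 1, and also part 2 when $a=0$.

If $a>0$, choose $i$ with $2^{i+1}\le a<2^{i+2}$. Then $\pi_{S,j}=1$ for $j\le i$, and $\pi_{S,j}=0$ for $j\ge i+2$. So $\kappa_{S,i}+\kappa_{S,i+1}=1$. Since $s+1/(1+s^2)\ge1$ for $s\ge0$,

$$
\omega+r=\sum_{j\in\{i,i+1\}}\kappa_{S,j}\,2^j\left(2^{-j}\omega+\frac1{1+4^{-j}\omega^2}\right)\ge2^i>\frac a4.
$$

Finally, $r\ge0$ because $\arctan$ is increasing. ∎

**The loss.** Let $J=\lceil\log^3n\rceil$, let $\mu=\lambda_1<\dots<\lambda_J=L$ be equally spaced, and let $v_j^*=1/(2\sqrt J)$. For $x=(v,u,w)\in\mathbb R^J\times\mathbb R^{\mathcal Z}\times\mathbb R^D$, define

$$
\ell(x;z)=\delta+\frac{\sigma^2}\mu+\frac12\sum_j\lambda_j(v_j-v_j^*)^2+\frac\mu2\left(\|u\|^2+\|w\|^2\right)-\sigma u_z-Q_z(w)-\varepsilon^2R_z(u,w).
$$

For large $n$ we have $\varepsilon^2|R_z|\le\frac\mu4\|u\|^2$, so (8) gives $\ell\ge0$.

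Both $Q_z$ and $R_z$ are odd in $z$, so they vanish in expectation. Hence $F$ is quadratic with spectrum in $[\mu,L]$. Its minimizer $(v^*,\frac{\sigma}{2n^2\mu}\mathbf 1,0)$ has norm at most $1$.

Finally, $\|\nabla h_z(0)\|\le\sigma$, and $h_z$ has smoothness constant $M+C\varepsilon^2\le\delta$. Thus Assumptions 1 and 2 hold.

### Step 2: Model Instability Analysis

From now on, the samples form a good set $S$. By (8), Lemma 4 and induction, every local and global iterate has $u$ supported on $S$ and $w=\omega e_S$ with $\omega\ge0$. A local step changes $\omega$ by

$$
\eta_l\left[(\delta_1-\mu)\operatorname{tent}(\omega)+\varepsilon^2r\right]\ge0. \tag{9}
$$

The force on $\omega$ is therefore nonnegative, and the global value $\omega^t$ is nondecreasing. Put $c_2=e^{-H\delta/L}$ and

$$
\Lambda=-(1-\varepsilon)\,\phi(\mu-\delta_1)-\varepsilon^3/2=-\phi(\mu-\delta)-O(\varepsilon).
$$

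For large $n$, we have $c\le\Lambda\le C$.

**Lemma 5.** *If $\omega^t\le c_2$ and $|p_t(\mu')|\le1$, then $p_t(-\Lambda)\le C(1+\omega^t\,n\log^3n)$.*

*Proof.* Write $P_s=p_s(-\Lambda)$, $\tau_s=(\mathcal G1)_s$ and $\xi_s=(\mathcal G\tau)_s$. Since $\tau$ is nondecreasing, $\xi_s\le\tau_s^2$. Let $c_0=c_1/(3(L+\Lambda))$, and let $t_0\le\infty$ be the first round with $\xi_{t_0}>c_0\tau_{t_0}$. Induction on $k$ gives

$$
(\mathcal G^k1)_s\le c_0^{k-1}\tau_s\quad(s<t_0,\ k\ge1),\qquad
(\mathcal G^k1)_{t_0}\le c_0^{k-2}\xi_{t_0}\quad(t_0<\infty,\ k\ge2). \tag{10}
$$

If $t<t_0$, then (7) and (10) give $1-p_t(\mu')\ge\mu'\tau_t/2$ and $P_t\le1+2\Lambda\tau_t$. The hypothesis $|p_t(\mu')|\le1$ then yields $P_t\le C$. So assume that $t\ge t_0$.

*The block $u$ records the dataset.* Fix $y\in S$. By Lemma 4(1), a local step acts on $u_y$ as

$$
u_y\mapsto(1-\eta_l\lambda)u_y+\frac{\eta_l\sigma}b\,\mathbf 1\{y\text{ is in the batch}\},
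$$

where $\lambda$ depends on the step and satisfies $|\lambda-\mu|\le C\varepsilon^2$. By (2) and Assumption 3, the force on $u_y$ in round $s$ has the form $\sigma_s/n-\bar\lambda_su_y^s$, with $\sigma_s\in[c_1\sigma,\sigma]$ and $\bar\lambda_s\in[0,L]$. Induction on $s<t_0$ gives

$$
\frac{\sigma\tau_s}n\ \ge\ u_y^s\ \ge\ \frac\sigma n\,(c_1\tau_s-L\xi_s)\ \ge\ \frac{c_1\sigma\tau_s}{2n}.
$$

By (2), all local values of $u_y$ in such a round are at least $c_1u_y^s$. Lemma 4(2) therefore gives $r\ge a_s-\omega$ throughout round $s$, where

$$
a_s=\frac{c_1^2\sigma\tau_s}{8n}\quad(s<t_0),\qquad a_s=0\quad(s\ge t_0).
$$

*The record pushes $\omega$.* Fix a round $s\le t$ and a client. Let $\omega^s=\omega_0\le\dots\le\omega_K$ be its local values, and put $f=(\omega_K-\omega_0)/(\eta_lK)\ge0$. We bound $f$ in two ways.

First, (9) gives $\omega_k\ge(1+\eta_l(\delta_1-\mu))^k\omega^s$ by induction. Indeed, the right side is at most $1$ because $\omega^s\le c_2$, the tent is the identity on $[0,1]$, and a value above $1$ stays above $1$. Hence $f\ge-\phi(\mu-\delta_1)\,\omega^s$.

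Second, (9) gives $f\ge\varepsilon^2(a_s-\omega_K)$. Since $\omega_K=\omega^s+\eta_lKf$ and $\varepsilon^2\eta_lK\le1$, we get $2f\ge\varepsilon^2(a_s-\omega^s)$.

Combine the two bounds with weights $1-\varepsilon$ and $\varepsilon$, and average over the clients. The force $f_s$ on $\omega$ then satisfies

$$
f_s\ge\Lambda\omega^s+\varepsilon^3a_s/2. \tag{11}
$$

Applying $\mathcal G$ gives $\omega^{t_0}\ge c\,\varepsilon^3\xi_{t_0}/n$. Also, $c_0\tau_{t_0}<\xi_{t_0}\le\tau_{t_0}^2$ implies $\xi_{t_0}>c_0^2$. By (10),

$$
P_{t_0}\le1+\Lambda\tau_{t_0}+2\Lambda^2\xi_{t_0}\le C\xi_{t_0}.
$$

Therefore $\omega^{t_0}/P_{t_0}\ge c\,\varepsilon^3/n$.

*The push is amplified.* For $s\le t$, inequality (11) and the recurrence for $P_s$ give

$$
\omega^{s+1}P_s-\omega^sP_{s+1}\ \ge\ \beta_s\left(\omega^sP_{s-1}-\omega^{s-1}P_s\right).
$$

The right side vanishes at $s=0$, so the left side is always nonnegative. Thus $\omega^s/P_s$ is nondecreasing up to round $t$, and $\omega^t/P_t\ge c\,\varepsilon^3/n$. ∎

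### Step 3: Excess Risk Analysis

**Proof of Theorem 2.** The block $v$ satisfies $v_j^t-v_j^*=-p_t(\phi(\lambda_j))\,v_j^*$. Hence

$$
\mathcal E(x^t)\ge\frac{\mu\Delta^2}{8J},\qquad \Delta=\max\Big\{\omega^t,\ \max_j|p_t(\phi(\lambda_j))|\Big\}. \tag{12}
$$

If $\Delta>c_2$, we are done. Otherwise put $\Delta'=\max\{\Delta,1/n\}$. Lemma 5 gives

$$
p_t(-\Lambda)\le C\Delta'\,n\log^3n\le n^2. \tag{13}
$$

We next pass from the points $\phi(\lambda_j)$ to the whole interval $[\mu',L']$. Let $R=2L+\Lambda$. Applying Bernoulli's inequality to each linear factor of $p_t$ gives $p_t(-R)\le p_t(-\Lambda)^{R/\Lambda}\le n^C$.

By (7), truncating $p_t$ at degree $d$ changes it by at most $2^{-d}p_t(-R)$ on $[0,L]$. This error is at most $1/n$ for some $d=O(\log n)$. By Markov's polynomial inequality, the truncation $\hat p$ satisfies $\|\hat p'\|\le2d^2\|\hat p\|/(L'-\mu')$.

Consecutive points $\phi(\lambda_j)$ are at most $L/(J-1)$ apart, and $d^2/J\to0$. So $\|\hat p\|\le2\max_j|\hat p(\phi(\lambda_j))|$ for large $n$, which gives

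$$
\|p_t\|\le5\Delta'. \tag{14}
$$

Substituting (13) and (14) into Lemma 2 yields $1\le C\Delta'(n\log^3n)^{\bar\alpha}$. Since $\bar\alpha=\alpha+O(1/\log n)$,

$$
\Delta'\ge c\,n^{-\alpha}/\log^3n.
$$

The right side exceeds $1/n$ for large $n$, because $\alpha\le1-c$. Thus $\Delta'=\Delta$, and (12) proves the theorem. ∎

For the schedule $\eta_g^t=(t+1)^{-1/2}$, $\beta_t=0$, with $\eta_l=\Theta(1/(KL))$, we have $|p_t(\mu')|\le1$ and $p_t(-\Lambda)=e^{\Omega(\sqrt t)}$. Lemma 5 then forces $\omega^t>c_2$ from round $O(\log^2n)$ onward, as stated in the main text.

## D. Case Study on Momentum and Local Steps

**Proof of Theorem 3.** We use the monotone form of l'Hôpital's rule. If $f$ and $g$ vanish at the left endpoint of an interval, $g'>0$, and $f'/g'$ is monotone, then $f/g$ is monotone in the same direction. Strict monotonicity is inherited as well.

*Part 1.* The ratio of the derivatives of $\operatorname{arccosh}\zeta$ and $\log\zeta$ is $\zeta/\sqrt{\zeta^2-1}$, which strictly decreases for $\zeta>1$. So $\operatorname{arccosh}\zeta/\log\zeta$ strictly decreases. The claim follows from $\zeta(\mu)<\zeta(\delta)$.

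*Part 2.* Put $y(s)=1-\eta_l(\mu-s)$, $y_L=1-\eta_lL$ and

$$
V_K(s)=\log\frac{\zeta(s)+1}2=\log\frac{y(s)^K-y_L^K}{y(0)^K-y_L^K}.
$$

The quantity $\theta=y_L/y(s)\in[0,1)$ is nonincreasing in $s$, and

$$
\frac{V_{K+1}'(s)}{V_K'(s)}=\frac{1+1/K}{1+\theta^K/(1+\theta+\dots+\theta^{K-1})}.
$$

This ratio exceeds $1$ and is nondecreasing in $s$. Since $V_K(0)=0$,

$$
V_{K+1}(\mu)>V_K(\mu),\qquad \frac{V_{K+1}(\delta)}{V_{K+1}(\mu)}\ge\frac{V_K(\delta)}{V_K(\mu)}. \tag{15}
$$

Now $\operatorname{arccosh}(2e^V-1)=2x$, where $V=2\log\cosh x$. We have

$$
\frac{d\log V}{d\log x}=\frac{x\tanh x}{\log\cosh x}.
$$

This strictly decreases, because the corresponding ratio of derivatives is $1+2x/\sinh2x$. Thus $\log x=\Psi(\log V)$ for an increasing, strictly convex function $\Psi$, and

$$
-\log\alpha_{\rm mom}(K)=\Psi(\log V_K(\delta))-\Psi(\log V_K(\mu)).
$$

By (15), increasing $K$ moves the left endpoint of this increment strictly to the right, and does not shorten the interval. The increment therefore strictly increases.

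*Part 3.* The function $\psi(V)=\log(2e^V-1)$ is concave and satisfies $V\le\psi(V)\le2V$. By (15) and concavity,

$$
\alpha_{\rm sgd}(K)=\frac{\psi(V_K(\mu))}{\psi(V_K(\delta))}\le\frac{2V_K(\mu)}{V_K(\delta)}\le\frac{2V_1(\mu)}{V_1(\delta)}\le2\,\alpha_{\rm sgd}(1).
$$

For sharpness, take $\eta_l=1/L$ and $L=\mu+1$, so that $V_K(s)=K\log(1+s)$. Choose $\mu$ and $\delta$ with $V_1(\mu)=K^{-2}$ and $V_1(\delta)=K^{-1/2}$. As $K\to\infty$, we get $\alpha_{\rm sgd}(1)\sim K^{-3/2}$ and $\alpha_{\rm sgd}(K)\sim2K^{-3/2}$. ∎
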